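# A Sharp Logarithmic Law for the Defense of a Leader on a Closing Constant Heading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the retreat stage of the Beyond Visual Range game of Garcia, Casbeer, Tran, and Pachter, a leader holds a constant heading while a defending missile engages an equally fast attacking missile. We determine how much protection this arrangement can give. The setting is simple motion in any dimension $d\ge2$, with one defender per attacker and a heading known to both missiles. Call a heading closing if it has a positive component along the initial line of sight from defender to attacker. Under point interception, and among headings that pass the Apollonius safety test, the straight-line value is correct exactly when the heading is not closing. For closing headings the value is zero. If the defender has an interception radius $c$ and a relative speed advantage $\delta$, the value for a fixed safe closing heading is asymptotic, as $c+\delta\to0$, to
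$$\frac{\pi L}{\big(1-\sqrt{1-\alpha^2}\,\big)\ln\frac1{c+\delta}} .$$
Here $\alpha<1$ is the leader-to-attacker speed ratio and $L$ is an explicit length. In an example with two missile pairs, one turn by the leader improves the smaller miss distance over that of the best constant heading by a factor of order $\ln\frac1{c+\delta}$.

## I. Introduction

An aircraft that cannot outrun a missile may still survive if a teammate launches a second missile to intercept the first. Planning such a defense requires a guarantee on the miss distance that holds against every maneuver of the attacker. Differential game theory [2] supplies guarantees of this kind.

For an aircraft that maneuvers in cooperation with its defender, the three-player game was solved in [3], [4]. A recent extension covers surface targets and capture radii [5]. For an aircraft that holds its course, a heuristic solution was proposed in [6], and the three-dimensional game was treated in [7] with strategies computed by numerical minimization. It is also known that strategies derived from dominance regions need care near singular surfaces [8].

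The constant-course game is the building block of the retreat stage in the Beyond Visual Range (BVR) tactics of [1]. There, two missiles pursue the leader and the wingman fires one defender at each. Each pair is solved by letting both missiles fly straight to a point of their perpendicular bisector [1, Corollary 1 and Theorem 5]. The leader then chooses the constant heading that maximizes a weighted sum of the two values.

Straight flight leaves out one option of the attacker: it can move into the leader's path and wait there, weaving to avoid interception. We show that, for equal missile speeds and point interception, this option reduces the value to zero on every closing heading. The straight-line solution of [1] therefore needs a restriction on the heading.

Our main result measures how much is recovered by a better defender. On a safe closing heading, a small interception radius $c$ and speed advantage $\delta$ give a miss distance of order $1/\ln\frac1{c+\delta}$. We find the leading constant, which is the same in all dimensions $d\ge 2$. We give a guidance law that attains it for a defender free to vary its speed, and an attack showing that no guidance law does better.

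Several ideas come from other work. The zero value rests on Besicovitch's perpendicular steps in the lion and man game [9]. Bounds for that game that depend logarithmically on the capture radius appear in [10]. The repeated choice between two headings resembles Spencer's balancing game [11], which Kohn and Serfaty related to motion by curvature [12]. Our guidance law inverts a map of the form "identity plus vector field," in the manner of Minty [13]. To our knowledge, the sharp law and the two strategies that establish it are new.

Section II describes the conflict. Section III solves the game with point interception. Section IV treats the improved defender and the leader's choice of route. A numerical example is given in Section V and conclusions in Section VI. The proofs are in the appendices.

## II. The Retreat Conflict

The leader $B$, the attacker $A$, and the defender $D$ move in $\mathbb R^d$, $d\ge2$, from $B_0$, $A_0$, and $D_0\ne A_0$. Their paths are Lipschitz, with
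$$|\dot B|\le\alpha,\qquad |\dot A|\le1,\qquad |\dot D|\le1+\delta,\qquad 0<\alpha<1,\quad\delta\ge0 .$$
The leader's route is fixed in advance and known to both missiles. A *constant heading* is a route $B(t)=B_0+\alpha te$ with $|e|=1$.

Let $z=A-D$. Interception occurs at the first time $t_f\le\infty$ at which $|z|\le c$, where $c\ge0$. The attacker minimizes and the defender maximizes the miss distance
$$J=\inf_{0\le t\le t_f}|A(t)-B(t)| .$$

Equal-speed games require a precise notion of strategy [14]. A defender strategy determines $D(t)$ from the attacker's path on $[0,t]$. An attacker strategy observes $D$ at finitely many times and, at each of them, commits to a path until the next. Any two such strategies generate a unique play. Let $V^-$ and $V^+$ be the best bounds on $J$ that the defender and the attacker, respectively, can guarantee against all opposing paths. Then $V^-\le V^+$. Every statement below about the value $V$ holds for both.

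The game in [1] has $d=2$, $c=\delta=0$, constant speeds, and the terminal distance as payoff. The last two differences do not affect Section III. The strategies used there fly at full speed when the opponent does. Also, an attacker that has come within distance $r$ of the leader can switch to pure pursuit, which makes the terminal distance at most $r$.

## III. Point Interception

### A. Problem Formulation

In this section $c=\delta=0$. Let
$$\mathcal H=\{P:\ |P-A_0|\le|P-D_0|\},$$
and let $\Pi$ be its boundary, the bisector of $A_0$ and $D_0$.

For a constant heading there is a unique time $t_c$ with $|B(t_c)-A_0|=t_c$. We call $B(t_c)$ the *collision point*. It lies on the Apollonius sphere of $A_0$ and $B_0$. The heading is *safe* if $B(t_c)\notin\mathcal H$, which is the test underlying [1, Theorem 4]. The straight-line value of [1, Theorem 5] is
$$V_s=\min_{P\in\Pi}\big|P-B(|P-A_0|)\big| .$$

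A heading is *closing* if $e\cdot(A_0-D_0)>0$, and *receding* otherwise. Safe closing headings exist whenever $B_0\notin\mathcal H$, because headings parallel to $\Pi$ are then safe and safety is an open condition.

### B. Value of the Game

**Theorem 1.** *Let $c=\delta=0$. For every route of the leader,*
$$V=\inf\big\{|P-B(t)|:\ P\in\mathcal H,\ |P-A_0|\le t\big\}.\tag{1}$$

*Proof.* See Appendix A.

The inequality $|P-A_0|\le t$ in (1) expresses the attacker's ability to wait.

**Corollary 1.** *Let $c=\delta=0$, and let the constant heading be safe. Then $V_s>0$, and*
$$V=\begin{cases}V_s&\text{if the heading is receding,}\\ 0&\text{if the heading is closing.}\end{cases}$$

*Proof.* See Appendix A.

The zero is an infimum: an attacker with any positive lethal radius destroys the leader. In the heading search of [1, Section IV-C], the value of a pair must therefore be replaced by zero whenever the heading is closing for that pair.

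## IV. Interception with a Small Advantage

### A. Problem Formulation

Fix the initial positions, the unit of length, and a closing heading $e$. The leader's line of flight meets $\Pi$ at one point $I$. Define
$$L=e\cdot(I-B_0)-\alpha|I-A_0| .$$
An attacker that flies straight to $I$ arrives at signed distance $L$ ahead of the leader. The function $s\mapsto s-\alpha|B_0+se-A_0|$ is strictly increasing and vanishes at the collision point. Hence a closing heading is safe exactly when $L>0$.

We use the constants
$$q=\frac{1-\sqrt{1-\alpha^2}}{\alpha},\qquad k=1+\frac1{q^2},\qquad K=\frac{\pi k}{2}=\frac{\pi}{1-\sqrt{1-\alpha^2}} .$$
They satisfy $0<q<\alpha$ and $k\alpha=2/q$.

The *leader frame* assigns to a point $P$ the coordinates $(x,y)$ defined by $P-B(t)=xe+y$ with $y\perp e$. Speeds and headings always refer to the fixed frame. Both strategies use a tube $|y|<r$ around the line of flight, and we write $w=2r/\pi$.

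### B. Strategies on a Closing Heading

The attacker first moves onto the line of flight. It then weaves in a plane containing that line, so that $y$ is a scalar. With $\theta=y_A/w$, it chooses between two headings, measured from $e$:
$$\chi_\pm(\theta)=\theta\pm\varphi(\theta),\qquad \varphi(\theta)=\arccos(q\cos\theta).\tag{2}$$
At short regular intervals it selects the one along which $z$ has the larger component. As the interval shrinks, this becomes a motion back and forth along the curve $x=w\ln\cos(y/w)+\text{const}$, while the curve advances at speed $q$ in the fixed frame. The curve is the "grim reaper," the translating solution of motion by curvature. Since $q<\alpha$, the leader overtakes it.

**Theorem 2 (Weaving attack).** *Let $\delta=0$ and $b=\min\{q,\sqrt{(1-q)/2}\}$. Suppose that the attacker is on the line of flight at distance $L'>0$ ahead of the leader, that $|z|\ge p$, and that $0<c<bp$. For every*
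$$r>\frac{KL'}{\ln(bp/c)},$$
*the attacker can come within distance $r$ of the leader before interception, in time at most $1+L'/(\alpha-q)$.*

*Proof.* See Appendix B.

The defender keeps its distance from the line of flight proportional to the angle between $z$ and $e$. For a point $P=(x,y)$ of the tube, let $\theta=|y|/w$ and $\hat y=y/|y|$. Given $\gamma>0$, define
$$N=\cos\theta\,e+\sin\theta\,\hat y,\qquad G=\gamma\,\frac{\exp(kx/w)}{(\cos\theta)^{1/q^2}},\qquad \Phi(P)=P+GN .\tag{3}$$
These functions are smooth in the tube, with $N=e$ on its axis.

**Theorem 3 (Guidance law).** *The map $\Phi$ is a diffeomorphism from the tube onto $\mathbb R^d$. For every attacker path, the path given in the leader frame by $D=\Phi^{-1}(A)$ has speed at most one. Along it, for $0<\eta<1$,*
$$|A-B|\le(1-\eta)r\quad\Longrightarrow\quad |A-D|\le\gamma\exp(K)\,\eta^{-1/q^2}.\tag{4}$$

*Proof.* See Appendix B.

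After suitable opening moves, the two strategies give matching bounds.

**Theorem 4 (Sharp law).** *Fix $d\ge2$, $\alpha\in(0,1)$, the initial positions, and a safe closing constant heading. Let $c,\delta\ge0$, $\varepsilon=c+\delta>0$, and $\Lambda=\ln(1/\varepsilon)$. As $\varepsilon\to0$,*
$$V=\frac{\pi}{1-\sqrt{1-\alpha^2}}\cdot\frac{L}{\Lambda}+O\!\left(\frac{\ln\Lambda}{\Lambda^2}\right).$$

*Proof.* See Appendix B.

### C. The Leader's Route Against Two Pairs

As in [1], let each defender engage only its own attacker, and let $V_1,V_2$ be the values of the two games. It can happen that every heading that is safe for both pairs is closing for one of them. The restriction to constant headings then has an unbounded cost.

**Corollary 2.** *Let $d=2$, $\alpha=1/2$, and $B_0=(2,4)$. Let both defenders start at $(0,0)$, and let the attackers $A_1$ and $A_2$ start at $(2,0)$ and $(-2,0)$.*

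1. *The heading $(-1,0)$ is safe for both pairs. Nevertheless, the supremum of $\min\{V_1,V_2\}$ over all constant headings is zero for $\varepsilon=0$ and is $\Theta(1/\Lambda)$ as $\varepsilon\to0$.*
2. *If the leader flies at full speed to $(0,4)$ and there turns to the heading $(0,1)$, then $\min\{V_1,V_2\}\ge\sqrt{20}-4$ for all $c,\delta\ge0$.*

*Proof.* See Appendix B.

## V. Example

Let $\alpha=4/5$, $B_0=(0,0)$, $D_0=(1,0)$, $A_0=(3,0)$, $e=(1,0)$, and $\delta=0$. The defender starts directly between the other two players. The straight-line solution predicts interception at $(2,0)$, with $V_s=L=1.2$. By Corollary 1, the value for $c=0$ is zero.

Here $q=b=1/2$ and $K=5\pi/2$. An attacker that flies straight to $(2.05,0)$ arrives with $L'=1.29$ and keeps $|z|\ge0.1$ on the way. Theorem 2 gives
$$V\le\frac{10.14}{\ln(0.05/c)},\qquad 0<c<0.05 .$$
This bound is below $V_s$ for $c\le10^{-5}$. It is below $0.94$ for $c=10^{-6}$ and below $0.42$ for $c=10^{-12}$. Theorem 4 gives $V\sim3\pi/\ln(1/c)$.

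The decay is slow, so point interception is a poor approximation to a small radius on a closing heading. Our results do not determine the exact value at moderate radii.

## VI. Conclusion

For a safe constant heading, equal missile speeds, and point interception, the straight-line value of the BVR retreat stage is correct precisely on receding headings. On a safe closing heading, the value tends to zero with the defender's advantage, at an inverse logarithmic rate whose constant was determined. No change in the defender's guidance improves that constant. A change in the leader's route can do much more: in a two-pair example, one turn gives a miss distance that stays bounded away from zero.

## Appendix A. Proofs for Point Interception

**Proof of Theorem 1.** Let the defender stay at the mirror image of $A$ in $\Pi$. The attacker is intercepted if it touches $\Pi$. Until then, $A(t)\in\mathcal H$ and $|A(t)-A_0|\le t$. Thus $V^-$ is at least the right side of (1). This guarantee also holds for all $c,\delta\ge0$.

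For the converse, it suffices to treat pairs $(P,t)$ with $P$ in the interior of $\mathcal H$, because $P$ can be moved slightly toward $A_0$. The attacker flies straight to $P$. The segment lies in the interior of $\mathcal H$, so there is no interception on it.

The attacker divides the remaining time $s=t-|P-A_0|$ into $n$ equal legs. At the start of a leg, with the missiles at $A'$ and $D'$, it chooses a unit velocity $v\perp A'-D'$, with the sign such that $v\cdot(A'-P)\le0$. After a time $\tau$ on the leg,
$$|A'+\tau v-D'|^2=|A'-D'|^2+\tau^2>\tau^2,$$
so the defender cannot have reached it. Each leg increases $|A-P|^2$ by at most $(s/n)^2$. Hence $J\le|P-B(t)|+s/\sqrt n$, and $n$ is arbitrary. $\square$

**Proof of Corollary 1.** The function minimized in $V_s$ is at least $(1-\alpha)|P-A_0|-|A_0-B_0|$, so its minimum is attained. A zero would place the collision point on $\Pi$. Thus $V_s>0$.

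If the heading is closing, then $P=B(t)$ is admissible in (1) for large $t$, and $V=0$.

Let the heading be receding. Clearly $V\le V_s$. For $\xi\in\mathbb R^d$, the function $t\mapsto t-|B(t)+\xi-A_0|$ is nonpositive at $t=0$ and increases at rate at least $1-\alpha$. It has a unique zero $\tau(\xi)$, which is continuous in $\xi$. Put $Q(\xi)=B(\tau(\xi))+\xi$. Safety means $Q(0)\notin\mathcal H$.

Take an admissible pair $(P,t)$ in (1), and let $\xi=P-B(t)$. Then $t\ge\tau(\xi)$. Since the heading is receding,
$$Q(\xi)=P-\alpha\big(t-\tau(\xi)\big)e\in\mathcal H .$$
By continuity, $Q(s\xi)\in\Pi$ for some $s\in(0,1]$. This point shows that $V_s\le s|\xi|\le|P-B(t)|$. $\square$

## Appendix B. Proofs for a Small Advantage

Both strategies depend on one identity. For real $v_1,v_2$ and $|\theta|<\pi/2$, put
$$\nu=v_1\cos\theta+v_2\sin\theta,\qquad \mu=v_2\cos\theta-v_1\sin\theta .$$
Then
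$$\nu\Big[k(v_1-\alpha)+\frac{v_2\tan\theta}{q^2}\Big]+\mu v_2=\frac{(\nu-q\cos\theta)^2}{q^2\cos\theta}-(1-v_1^2-v_2^2)\cos\theta.\tag{5}$$
To check it, substitute $k=1+q^{-2}$ and $k\alpha=2/q$, and use
$$\nu v_1+\mu v_2=(v_1^2+v_2^2)\cos\theta,\qquad v_1+v_2\tan\theta=\nu/\cos\theta .$$

**Proof of Theorem 2.** While the attacker flies with a constant unit velocity $v$, the quantity $v\cdot z$ cannot decrease, because its derivative is $1-v\cdot\dot D\ge0$. This is the only property of the defender that we use.

Choose a plane containing the line of flight and the defender's present position. The attacker will stay in this plane, although the defender need not. Let $u(\chi)$ be the unit vector of the plane at angle $\chi$ from $e$.

*The first heading.* Every direction of the plane is within angle $\max\{\arccos q,(\pi-\arccos q)/2\}$ of one of the three vectors $u(\pm\arccos q)$ and $-e$. The cosine of this angle is $b$. Hence one of the three has inner product at least $bp>c$ with $z$. If $-e$ does, the attacker flies along $-e$ and hits the leader without being intercepted.

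Otherwise the attacker uses (2) with a time step $h$. At time $jh$ it flies the heading that attains
$$Y_j=\max_\pm\ z\cdot u\big(\chi_\pm(\theta_j)\big).$$
We have $\theta_0=0$ and $Y_0\ge bp$. Moreover, $|z|\ge Y_j$ throughout leg $j$.

*Confinement.* For $|\theta|<\pi/2$ we have $|\theta|<\varphi<\pi/2$ and $\varphi'=q\sin\theta/\sin\varphi$. It follows that
$$0<\chi_+<\pi,\qquad |\varphi'|<1,\qquad \varphi'\tan\varphi=\tan\theta,\qquad |\sin\chi_\pm|\le2\cos\theta .\tag{6}$$
The last inequality gives $|\theta_{j+1}-\theta_j|\le(2h/w)(\pi/2-|\theta_j|)$. For $h<w/4$, therefore,
$$\pi/2-|\theta_j|\ge(\pi/2)(1-2h/w)^j .$$
Up to time $T=1+L'/(\alpha-q)$, the angle $\theta$ thus stays in a compact subinterval of $(-\pi/2,\pi/2)$ that is independent of $h$. In particular $|y_A|<r$. The error terms below are uniform over all defender paths.

*Progress.* Let $X=x_A-w\ln\cos\theta$, so that $X\ge x_A$ and $X_0=L'$. At the start of a leg with heading $\chi$,
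$$\dot X=\cos\chi-\alpha+\sin\chi\tan\theta=\frac{\cos\varphi}{\cos\theta}-\alpha=q-\alpha .$$
Thus $X_{j+1}-X_j=-(\alpha-q)h+O(h^2)$. For small $h$, the coordinate $x_A$ reaches zero before time $T$. At that moment $|A-B|=|y_A|<r$.

*Separation.* Suppose that leg $j$ uses $\chi_+$. The other case follows by the reflection $y\mapsto-y$. By (6), $\theta$ increases on this leg, and so
$$\Delta:=\chi_+(\theta_{j+1})-\chi_+(\theta_j)\ge0,\qquad \Delta=\frac hw(1+\varphi')\sin\chi_++O(h^2).$$
For small $h$, the old heading lies between the two new ones. Hence
$$u\big(\chi_+(\theta_j)\big)=a_+u\big(\chi_+(\theta_{j+1})\big)+a_-u\big(\chi_-(\theta_{j+1})\big),\qquad a_\pm\ge0 .\tag{7}$$
The inner product of (7) with $u(\theta_{j+1})$ gives
$$a_++a_-=\frac{\cos(\varphi(\theta_{j+1})-\Delta)}{\cos\varphi(\theta_{j+1})}.$$
The inner product of (7) with $z$ at the end of the leg gives $Y_j\le(a_++a_-)Y_{j+1}$. Therefore $Y_{j+1}>0$ and, by (6),
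$$\ln Y_{j+1}-\ln Y_j\ge-\frac hw(\tan\varphi+\tan\theta)\sin\chi_+-O(h^2).\tag{8}$$

Now let $\Psi=kx_A/w+(1-q^{-2})\ln\cos\theta$. Apply (5) to $(v_1,v_2)=(\cos\chi_+,\sin\chi_+)$. Then $\nu=\cos\varphi=q\cos\theta$ and $\mu=\sin\varphi$, so the right side vanishes. At the start of the leg this gives
$$w\dot\Psi=k(v_1-\alpha)+(q^{-2}-1)v_2\tan\theta=-(\tan\varphi+\tan\theta)\sin\chi_+ .$$
By (8), $\ln Y_j-\Psi_j$ decreases by at most $O(h^2)$ per leg, and so by $O(h)$ in total. We have $\Psi_0=KL'/r$, and $\Psi_j\ge0$ as long as $x_A\ge0$. On every leg up to and including the one on which $x_A$ first vanishes, it follows that
$$|z|\ge Y_j\ge bp\,\exp\big(-KL'/r-O(h)\big).$$
By the choice of $r$, this exceeds $c$ for small $h$. $\square$

**Proof of Theorem 3.** Let $M$ be the Jacobian of $GN$ at a point $P$ of the tube. If $P$ has velocity $v$ in the fixed frame, then $\Phi(P)$ has velocity
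$$F(v)=v+M(v-\alpha e).$$

*Speed.* Let $|v|=1$ and $y\neq0$. Write $v=v_1e+v_2\hat y+v_\perp$, with $v_\perp$ orthogonal to $e$ and $\hat y$. Differentiating (3) gives
$$\frac wG\,M(v-\alpha e)=\Big[k(v_1-\alpha)+\frac{v_2\tan\theta}{q^2}\Big]N+v_2(\cos\theta\,\hat y-\sin\theta\,e)+\frac{\sin\theta}{\theta}\,v_\perp .$$
By (5),
$$\frac wG\,v\cdot M(v-\alpha e)=\frac{(\nu-q\cos\theta)^2}{q^2\cos\theta}+\Big(\frac{\sin\theta}\theta-\cos\theta\Big)|v_\perp|^2\ge0 .$$
The inequality extends to $y=0$ by continuity. Hence $|F(v)|\ge v\cdot F(v)\ge1$ on the unit sphere.

The map $F$ is affine, and $|F(\alpha e)|=\alpha<1$. Suppose that $|v|>1$ and $|F(v)|\le1$. The segment from $\alpha e$ to $v$ meets the unit sphere at an interior point of the segment, where convexity gives $|F|<1$. This is a contradiction. Therefore
$$|F(v)|\le1\quad\Longrightarrow\quad|v|\le1.\tag{9}$$

*Invertibility.* By (9), the set $F^{-1}(\alpha e)$ is bounded. The linear part of $F$, which is the Jacobian of $\Phi$, is therefore nonsingular.

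Next, suppose that $|\Phi(P)|\le R$. Since $\Phi(P)=(x+G\cos\theta,\ y+G\sin\theta\,\hat y)$, we have $x\le R$ and $G\sin\theta\le R$. The first inequality bounds $G$ when $\theta\le\pi/4$, and the second bounds $G$ when $\theta\ge\pi/4$. Then $x\ge-R-G$ is bounded below, and the formula for $G$ keeps $\cos\theta$ away from zero. So $\Phi$ is proper.

A proper local diffeomorphism into $\mathbb R^d$ is a covering map. The tube is connected and $\mathbb R^d$ is simply connected, so $\Phi$ is a diffeomorphism. The speed bound for $D=\Phi^{-1}(A)$ now follows from (9).

*Protection.* If $|A-B|\le(1-\eta)r$, then $x_D\le x_A\le r$ and $|y_D|\le|y_A|\le(1-\eta)r$. Thus $kx_D/w\le K$ and $\cos\theta\ge\sin(\pi\eta/2)\ge\eta$. Since $|A-D|=G$, this proves (4). $\square$

**Proof of Theorem 4.** For $I_s=I+se$,
$$|I_s-D_0|-|I_s-A_0|=\frac{2s\,e\cdot(A_0-D_0)}{|I_s-D_0|+|I_s-A_0|}.\tag{10}$$
For small $s$, this quantity has the sign of $s$ and magnitude $\Theta(|s|)$.

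*Upper bound.* The attacker plays against the slowed copy
$$\tilde D=D_0+\frac{D-D_0}{1+\delta},$$
which has speed at most one and satisfies $|D-\tilde D|\le\delta t$.

It flies straight to $I_s$ with $s=1/\Lambda$. By the triangle inequality, $|A-\tilde D|\ge p$ throughout this flight, where $p=\Theta(1/\Lambda)$ is the quantity (10). It arrives at distance $L'=L+O(1/\Lambda)$ ahead of the leader.

This flight and the weave of Theorem 2 together last at most a time $T_0$ independent of $\varepsilon$. Apply Theorem 2 against $\tilde D$ with the radius $(1+T_0)\varepsilon\ge c+\delta T_0$. The real defender then stays farther than $c$ from the attacker, and
$$V^+\le\frac{K\big(L+O(1/\Lambda)\big)}{\Lambda-\ln\Lambda-O(1)}=\frac{KL}\Lambda+O\Big(\frac{\ln\Lambda}{\Lambda^2}\Big).$$

*Lower bound for $\delta=0$.* Here $c=\exp(-\Lambda)$. Put
$$s=\frac{\ln\Lambda}\Lambda,\qquad P=I_{-s},\qquad t_1=|P-D_0|,\qquad m=|P-A_0|-t_1 .$$
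By (10), $m=\Theta(s)$. At time $t_1$ the point $P$ is at distance $L_1=L+O(s)$ ahead of the leader. Let $R$, independent of $c$, be an upper bound for $|z|$ up to time $t_1+1$. Choose
$$r=\frac{KL_1}{\Lambda+q^{-2}\ln\Lambda+K+\ln R},\qquad \tau=\frac{2r}{\sqrt{1-\alpha^2}} .$$
Both $r$ and $\tau$ are $o(m)$. We take $c$ small in what follows. The defender plays three phases.

1. It flies straight to $P$ at unit speed.
2. It holds $x_D=L_1$ and moves $y_D$ at speed $\sqrt{1-\alpha^2}$ toward the point $y^*=w\theta_z\hat y_z$, until $y_D=y^*$. Here $\theta_z$ and $\hat y_z$ are defined by $z/|z|=\cos\theta_z\,e+\sin\theta_z\,\hat y_z$, with $\theta_z\in[0,\pi/2)$.
3. It follows $D=\Phi^{-1}(A)$, with $\gamma$ chosen so that $G=|z|$ at the start of the phase.

There is one exception. Initially $e\cdot z>0$. If $e\cdot z$ reaches zero during the first two phases, the defender switches permanently to mirroring $A$ in their current bisector.

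During the first two phases, and up to time $t_1+\tau$,
$$|P-A|-|P-D|\ge m-2\tau\ge m/2 .\tag{11}$$
In particular $|z|\ge m/2$, so $z/|z|$ moves at speed at most $4/m$. The map $z/|z|\mapsto y^*$ stretches lengths by at most $w\theta_z/\sin\theta_z\le r$. Hence $y^*$ moves at speed at most $4r/m=o(1)$. Phase 2 starts with $y_D=0$ and $|y^*|<r$, so it ends within time $\tau$.

In these two phases, $B=P-\lambda e$ with $\lambda>0$, and $e\cdot z\ge0$. By (11),
$$|B-A|^2-|B-D|^2=|P-A|^2-|P-D|^2+2\lambda\,e\cdot z\ge m^2/4 .$$
So $|A-B|\ge m/2>r$.

If the exception occurs, the current bisector is parallel to $e$. By (11), the point $P$ lies on the defender's side of it, at distance at least $m/4$. The same is then true of the whole line of flight, and mirroring guarantees $J\ge m/4>r$.

Otherwise phase 3 starts with $|y_D|<r$ and $z/|z|=N$. The choice of $\gamma$ makes $A=\Phi(D)$ at that moment, so the defender's path is continuous. Since $x_D=L_1$ at that moment,
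$$\gamma\le R\exp(-KL_1/r).$$
With $\eta=1/\Lambda$, the choice of $r$ makes the bound in (4) at most $c$. The attacker is therefore intercepted no later than the first time at which $|A-B|\le(1-\eta)r$. In all cases,
$$V^-\ge\Big(1-\frac1\Lambda\Big)r=\frac{KL}\Lambda-O\Big(\frac{\ln\Lambda}{\Lambda^2}\Big).$$

*Lower bound in general.* The defender uses the preceding strategy, designed for the radius $c'=\varepsilon/(2\Lambda^2)$, until $|z|\le c'$. Since $\ln(1/c')=\Lambda+O(\ln\Lambda)$, the same estimate holds for $|A-B|$ up to that time. If $c\ge\varepsilon/2$, interception has occurred by then. Otherwise $\delta>\varepsilon/2$, and pure pursuit at speed $1+\delta$ completes the interception within time $c'/\delta\le\Lambda^{-2}$. During this time $|A-B|$ changes by at most $2\Lambda^{-2}$. $\square$

**Proof of Corollary 2.** We use fixed-frame coordinates. The two bisectors are the vertical lines with abscissas $1$ and $-1$.

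Consider first the heading $(-1,0)$. The collision point of $A_1$ is $(2-4/\sqrt3,\,4)$, so the heading is safe and receding for the first pair. Mirroring gives $V_1\ge V_s>0$ for all $c,\delta$. For the second pair the heading is closing, with $I=(-1,4)$ and $L=3-\sqrt{17}/2>0$. It is therefore safe, and Theorem 4 gives $V_2=\Theta(1/\Lambda)$.

Now take any constant heading, and let $P$ be the collision point of $A_1$. From $t_c\le4+t_c/2$ we get $t_c\le8$ and $|P-B_0|\le4$. There are two cases.

- The abscissa of $P$ is at least $3/2$. Then $|P|^2-t_c^2\ge2$ and $|P|+t_c\le18$, so $|P|-t_c\ge1/9$. By flying straight to $P$, the attacker $A_1$ keeps $|z|\ge1/9-8\delta$. Hence $V_1=0$ for small $\varepsilon$.
- The abscissa of $P$ is less than $3/2$. Then the first component of $e$ is less than $-1/8$. The leader's path contains a point $(-2,a)$ at a distance $s\in[4,32]$ from $B_0$, and $|a|\le4+|a-4|<2s$. The attacker $A_2$ flies straight to this point. It arrives with $L'=s-|a|/2\in(0,32]$, and its distance from the slowed defender stays at least $\sqrt{4+a^2}-|a|>1/33$. Theorem 2, applied as in the upper bound of Theorem 4, gives $V_2=O(1/\Lambda)$ uniformly in the heading.

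These attacks remain valid when $c=\delta=0$, so the supremum is zero in that case. This proves the first assertion.

On the route with one turn, the leader reaches $(0,4)$ at time $4$. For $t\le4$ and $i=1,2$,
$$|A_i(t)-B(t)|\ge\sqrt{20}-t-\tfrac12(4-t)\ge\sqrt{20}-4 .$$
For $t\ge4$ the leader has abscissa zero. If both defenders mirror their attackers from the start, each attacker then stays at distance at least $1$ from the leader until it is intercepted. $\square$

## References

[1] E. Garcia, D. W. Casbeer, D. Tran, and M. Pachter, "A differential game approach for beyond visual range tactics," arXiv:2009.10640, 2020.

[2] R. Isaacs, *Differential Games*. New York: Wiley, 1965.

[3] E. Garcia, D. W. Casbeer, and M. Pachter, "Design and analysis of state-feedback optimal strategies for the differential game of active defense," *IEEE Transactions on Automatic Control*, vol. 64, no. 2, pp. 553–568, 2019.

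[4] E. Garcia, D. W. Casbeer, and M. Pachter, "The complete differential game of active target defense," arXiv:2002.04054, 2020.

[5] T. Zhao, Z. Ji, and L. Zhao, "Three-dimensional active defense of a surface target," arXiv:2611.39327, 2026.

[6] R. H. Venkatesan and N. K. Sinha, "A new guidance law for the defense missile of nonmaneuverable aircraft," *IEEE Transactions on Control Systems Technology*, vol. 23, no. 6, pp. 2424–2431, 2015.

[7] I. Weintraub, E. Garcia, and M. Pachter, "Optimal guidance strategy for the defense of a non-manoeuvrable target in 3-dimensions," *IET Control Theory & Applications*, vol. 14, no. 11, pp. 1531–1538, 2020.

[8] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," arXiv:2111.09205, 2021.

[9] J. E. Littlewood, *A Mathematician's Miscellany*. London: Methuen, 1953.

[10] L. Alonso, A. S. Goldstein, and E. M. Reingold, "'Lion and man': Upper and lower bounds," *ORSA Journal on Computing*, vol. 4, no. 4, pp. 447–452, 1992.

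[11] J. Spencer, "Balancing games," *Journal of Combinatorial Theory, Series B*, vol. 23, pp. 68–74, 1977.

[12] R. V. Kohn and S. Serfaty, "A deterministic-control-based approach to motion by curvature," *Communications on Pure and Applied Mathematics*, vol. 59, no. 3, pp. 344–407, 2006.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[14] B. Bollobás, I. Leader, and M. Walters, "Lion and man: Can both win?" arXiv:0909.2524, 2009.
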